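# Fundamental Frequency from a Fraction of a Period: A Sharp Lower Bound for Almost Harmonic Signals with Gaussian Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomly perturbed harmonic model of Elvander and Jakobsson when the $N$ available samples cover a fixed fraction of one period, strictly between $1/(n+1)$ and $1/n$. The amplitudes are complex Gaussian with a known smooth spectral envelope. The pitch of a perfectly harmonic signal then cannot be estimated consistently, but we show that a small inharmonicity makes this possible. Let the frequency perturbations have known standard deviation $\varepsilon/N$. If $\varepsilon$ is small but exceeds $N^{-1/(4n)}$ by a power of $N$, the minimax relative mean squared error is of order $N^{-3}\varepsilon^{-4n}$. This exceeds the hybrid Cramér-Rao bound by a factor of order at least $\varepsilon^{-(4n-2)}$. As $\varepsilon\to0$ in this range, we determine the exact constant and attain it with an explicit estimator. If $\varepsilon$ is instead below $N^{-1/(4n)}$ by a power of $N$, the error is of order $\min\{1,N^{-1}\varepsilon^{-4}\}$.

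## I. Introduction

The partials of voiced speech and of many musical sounds lie near, rather than at, the multiples of a fundamental frequency, or pitch. Elvander and Jakobsson [1], extending [2], proposed three ways of assigning a pitch to such signals. In the third, each partial is displaced by an independent Gaussian variable, and performance is measured against the hybrid Cramér-Rao lower bound (HCRLB). Their hybrid likelihood estimator reaches this bound in simulations covering many periods. Later work has developed estimators that tolerate inharmonicity in mixtures of pitches [3], and low pitches have been studied for perfectly harmonic signals [4]. However, hybrid bounds need not be tight [5], and we know of no attainable bound for the perturbed model when the window is too short to resolve the partials.

In this work, we find such a bound for windows shorter than one period, assuming Gaussian amplitudes and a growing number of partials. In this setting, inharmonicity is the only source of information about the pitch.

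Firstly, we bound the Fisher information of the marginal likelihood, in which all perturbations have been integrated out. The power of the inharmonicity in this bound increases by four whenever the period passes a multiple of the window length. Secondly, we attain the bound, including its constant, by harmonic summation of a power of the periodogram's slope. Lastly, we show that the exponent of the inharmonicity threshold required by this estimator cannot be improved.

Several underlying ideas are known. Nonlinear transformations reveal hidden periodicities in the theory of higher-order cyclostationarity [6]. Fluctuation imaging uses cumulants over many frames to reach beyond a band limit [7], with moment-based information calculations given in [8]. In multi-reference alignment, the first informative moment governs the error for independent samples [9]. Here, there is a single record, and its higher cumulants are created by the frequency perturbations themselves. Our expansion of the score iterates the Gaussian covariance identity, as in [10], and is in the spirit of the cumulant expansions of [11].

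## II. Almost harmonic signals in short windows

Consider the measurements

$$y_t=\sum_{k\ge1}a_ke^{i(k\omega_0+\Delta_k)t}+e_t,\qquad t=0,\dots,N-1,\tag{1}$$

where, all independently,

$$\Delta_k\sim\mathcal N(0,\sigma_\Delta^2),\qquad e_t\sim\mathcal{CN}(0,\sigma^2),\qquad a_k\sim\mathcal{CN}\Big(0,\frac{\omega_0}{2\pi}S(k\omega_0)\Big).$$

This is the stochastic model of [1] with random amplitudes. The noise variance $\sigma^2>0$ and the envelope $S\ge0$ are fixed. We assume that $S$ is infinitely differentiable, compactly supported in $(0,\pi)$, and not identically zero. Write

$$\omega_0=\frac{2\pi}{N\tau},\qquad\sigma_\Delta=\frac{\varepsilon}{N},\qquad0\le\varepsilon\le1.$$

Thus, the period is $\tau$ windows long, the number of partials is of order $N$, and $\sigma_\Delta/\omega_0=\varepsilon\tau/2\pi$. The unknown $\tau$ lies in a fixed compact interval $\mathcal T\subset(n,n+1)$ of positive length, where $n\ge1$ is an integer. Throughout, $m=n+1$, and $\varepsilon$ may depend on $N$.

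**Definition 1 (Minimax error).** With $S$, $\sigma^2$, and $\varepsilon$ known, let

$$R_N=\inf_{\hat\omega_0}\ \sup_{\tau\in\mathcal T}\ \mathbb E\,(\hat\omega_0/\omega_0-1)^2,$$

where the infimum is over all estimators, biased or not.

Below, $c$, $C$, and the constants in $\asymp$ and $O(\cdot)$ do not depend on $N$, $\varepsilon$, or $\tau$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Let $\langle h\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h(\omega)\,d\omega$, and set

$$B=S+\sigma^2,\qquad\gamma=S/B,\qquad\Omega=\langle\omega^2\gamma^{2m}\rangle.$$

For $j\ge2$ and $x,x'\in[-\frac12,\frac12]^j$, define

$$P_j(x,x')=\frac1{j!}\operatorname{per}\big(x_a-x'_b\big)_{a,b=1}^j,\qquad\varrho_j(s)=\int P_j^2\ \delta\Big(s-\sum_a(x_a-x'_a)\Big)dx\,dx',$$

where per is the permanent. The function $\varrho_j$ is continuous, even, and supported in $[-j,j]$. It is positive on $(0,j)$, as $P_j\neq0$ at $x_a=-x'_a=s/(2j)$. Finally, let

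$$J(\tau)=2\,\Omega\,\varrho_m(\tau).$$

The following is our main result.

**Proposition 1 (Minimax error).** *There is an $\varepsilon_0>0$ such that the following hold for model (1) as $N\to\infty$, with $\beta$ fixed.*

*(i) If $N^{-\beta}\le\varepsilon\le\varepsilon_0$ with $\beta<1/(4n)$, then $R_N\asymp N^{-3}\varepsilon^{-4n}$. If also $\varepsilon\to0$, then*

$$R_N=\frac{1+o(1)}{N^3\,\varepsilon^{4n}\,\min_{\tau\in\mathcal T}J(\tau)}.\tag{2}$$

*(ii) If $0\le\varepsilon\le N^{-\beta}$ with $\beta>1/(4n)$, then $R_N\asymp\min\{1,\,N^{-1}\varepsilon^{-4}\}$.*

The proof is assembled at the end of Section V.

## III. A bound on the marginal information

Let $I(\tau)$ be the Fisher information about $\tau$ in the marginal density of $\mathbf y=(y_t)$. This density is an integral over all the perturbations, but its information can be bounded without evaluating it.

**Proposition 2 (Information bound).** *Uniformly for $\varepsilon\in[0,1]$ and $\tau\in\mathcal T$, up to a negligible additive term,*

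$$I(\tau)\le C\,(N^3\varepsilon^{4n}+N\varepsilon^4).$$

*If $\varepsilon\to0$ and $\varepsilon\ge N^{-\beta}$ with $\beta<1/(4n)$, then, uniformly on $\mathcal T$,*

$$\tau^2I(\tau)\le(1+o(1))\,J(\tau)\,N^3\varepsilon^{4n}.$$

*Proof.* See the appendix. ∎

**Remark 1.** For $\varepsilon=0$, the information is negligible, and hence so is the total variation distance between the data distributions for any two pitches in the range.

**Remark 2.** The exponent may be understood as follows. Given the perturbations, the data are Gaussian, with a covariance involving only lags below $N$. It takes $m$ such lags to add up to a period, so the period first appears as an oscillation in the $m$th cumulant of this random covariance. That cumulant is a sum over connected graphs on $m$ vertices, each edge contributing a factor $\varepsilon^2$. Its size is therefore $\varepsilon^{2n}$, and the information is quadratic in it.

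## IV. Harmonic summation of the periodogram slope

Let $Q(\omega)=N^{-1}|\sum_ty_te^{-i\omega t}|^2$ be the periodogram, and write $\partial=N^{-1}d/d\omega$.

**Definition 2 (Slope estimator).** With $w=S/B^2$ and $\phi=(n-1)\pi/2$, let $\hat\tau$ maximize

$$L(s)=\big\langle(w\,\partial Q)^m\cos(Ns\omega-\phi)\big\rangle$$

over $s\in[n,n+1]$, and set $\hat\omega_0=2\pi/(N\hat\tau)$.

The criterion is a Fourier transform of a function of the periodogram, as in cepstral analysis. It requires neither $\varepsilon$ nor estimates of individual partials.

**Proposition 3 (Attainability).** *There is an $\varepsilon_0>0$ such that, if $N^{-\beta}\le\varepsilon\le\varepsilon_0$ with $\beta<1/(4n)$, the slope estimator has relative mean squared error $O(N^{-3}\varepsilon^{-4n})$. If also $\varepsilon\to0$, then, uniformly on $\mathcal T$,*

$$\mathbb E\,(\hat\omega_0/\omega_0-1)^2=\frac{1+o(1)}{J(\tau)\,N^3\varepsilon^{4n}}.$$

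*Proof.* See the appendix. ∎

## V. The inharmonicity threshold

Below the threshold, the information bound no longer describes the error, as widely separated pitches become indistinguishable.

**Proposition 4 (Below the threshold).** *Let $\varepsilon\le N^{-\beta}$ with $\beta>1/(4n)$. Uniformly for $\tau_1,\tau_2\in\mathcal T$, the total variation distance between the corresponding distributions of $\mathbf y$ is at most*

$$C\sqrt N\varepsilon^2|\tau_1-\tau_2|+o(1).$$

*Furthermore, $R_N\le C\min\{1,N^{-1}\varepsilon^{-4}\}$.*

*Proof.* See the appendix. ∎

*Proof of Proposition 1.* The upper bounds are given by Propositions 3 and 4.

For the lower bound in (i), take a smooth prior density $\lambda$, supported inside $\mathcal T$, with finite Fisher information $I_\lambda$. By the van Trees inequality [12], every estimator of $\psi(\tau)=1/\tau$ has Bayes mean squared error at least $(\int\psi'\lambda)^2/(\int I\lambda+I_\lambda)$. Proposition 2 then gives the stated order. For (2), let $N\to\infty$ and then shrink the support of $\lambda$ to a minimizer of $J$.

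For (ii), take $|\tau_1-\tau_2|=c\min\{1,N^{-1/2}\varepsilon^{-2}\}$. For small $c$, the total variation distance is eventually below $1/2$. Every estimator then has relative error of order at least $|\tau_1-\tau_2|$, with probability at least $1/4$, at one of the two points. ∎

**Remark 3.** For $\varepsilon=N^{-\beta}$, the exponent of $N$ in $R_N$ jumps from $-2$ to $-1+1/n$ as $\beta$ increases through $1/(4n)$.

## VI. Comparison with the hybrid bound

**Proposition 5.** *For $0<\varepsilon\le1$, the HCRLB of [1] for $\omega_0$, evaluated at the realized amplitudes, is at most $C\omega_0^2N^{-3}\varepsilon^{-2}$ with probability tending to one.*

*Proof.* The reciprocal of the HCRLB is the minimum, over complex $f_k$ and real $d_k$ indexed by the partials present, of

$$\frac2{\sigma^2}\sum_t\mathbb E_\Delta\Big|\sum_k\big(f_k+ia_k(k+d_k)t\big)e^{i(k\omega_0+\Delta_k)t}\Big|^2+\frac1{\sigma_\Delta^2}\sum_kd_k^2.$$

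Bound each second moment below by the variance. The summands are independent, and $\operatorname{Var}e^{i\Delta_kt}=1-e^{-\sigma_\Delta^2t^2}\ge\sigma_\Delta^2t^2/2$. Minimizing over $f_k$ leaves at least

$$\sum_k\big[c\varepsilon^2N^3|a_k|^2(k+d_k)^2+N^2\varepsilon^{-2}d_k^2\big].$$

With probability tending to one, at least $cN$ indices satisfy both $k\ge cN$ and $|a_k|^2\ge c/N$. Each contributes at least $c\varepsilon^2N^4$. As $\omega_0\asymp1/N$, the claim follows. ∎

In the range of Proposition 1(i), the minimax error thus exceeds the HCRLB by a factor of at least $c\,\varepsilon^{-(4n-2)}$. The first cases are as follows.

| Fraction of a period observed | Minimax error | Threshold for $\varepsilon$ |
|---|---|---|
| between 1/2 and 1 | $N^{-3}\varepsilon^{-4}$ | $N^{-1/4}$ |
| between 1/3 and 1/2 | $N^{-3}\varepsilon^{-8}$ | $N^{-1/8}$ |
| between 1/4 and 1/3 | $N^{-3}\varepsilon^{-12}$ | $N^{-1/12}$ |

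For the first row, integration over a simplex gives

$$J(\tau)=\frac{\Omega h^3}{3}\Big[(1-h)^2+\frac25h^2(1-h)+\frac{h^4}{24}\Big],\qquad h=2-\tau.$$

For example, two thirds of a period gives $J\approx0.0126\,\Omega$.

## VII. Discussion

In model (1), a sufficiently small fixed inharmonicity changes the relative mean squared error from order one to order $N^{-3}$, however large the fixed integer $n$ is. In the regime of (2), halving the inharmonicity increases the error by about $12n$ dB. This does not contradict the tightness reported in [1], which concerns a fixed number of resolved partials.

The assumptions matter. Gaussian amplitudes remove the higher cumulants of a perfectly harmonic signal, and a fixed smooth envelope prevents the pitch from being read off a band edge. The constant $J$ is small, so many partials may be needed before the asymptotics apply, and we make no claim about recorded audio. Other amplitude distributions, integer $\tau$, and the critical range $\varepsilon=N^{-1/(4n)+o(1)}$ are not settled here.

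## Appendix

### A. The conditional covariance and its cumulants

As the amplitudes are circularly symmetric, we may center the time index, so that $|t|\le(N-1)/2$. Let

$$u(\omega)=N^{-1/2}(e^{i\omega t})_t,\qquad u_j=\partial^ju,\qquad V=uu^H,$$

so that $Q=\mathbf y^HV\mathbf y$. Write $\nu_k=k\omega_0$, $b_k=S(\nu_k)/\tau$, and $\Delta_k=\varepsilon g_k/N$. Given the standard normal vector $g$, the data are $\mathcal{CN}(0,\Sigma)$, where

$$\Sigma=\sigma^2I+\sum_kX_k,\qquad X_k=b_kV(\nu_k+\varepsilon g_k/N).$$

The sum has $O(N)$ terms. Norms without subscripts are Euclidean or Frobenius norms. Limits claimed uniformly in $\tau$ are obtained by arguing along convergent sequences in $\mathcal T$.

We use three standard facts. Firstly, summation by parts gives

$$|u_j(\omega)^Hu_l(\nu)|\le C(1+N|\omega-\nu|)^{-1},\tag{3}$$

with distances taken modulo $2\pi$. Inner products of derivatives of $V$ obey the square of this bound. Shifting a frequency by $\varepsilon\xi/N$ increases the right side of (3) by at most a factor $1+|\xi|$.

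Secondly, for $\delta$-separated frequencies $\omega_k$ and any vectors $f_k$, the large sieve inequality [13] gives

$$\Big\|\sum_ku_j(\omega_k)\otimes f_k\Big\|^2\le\Big(1+\frac{2\pi}{N\delta}\Big)\sum_k\|f_k\|^2.\tag{4}$$

Thirdly, a smooth function $f$ of a standard Gaussian vector satisfies the dimension-free Poincaré inequality [14]

$$\|f-\mathbb Ef\|_{L^p}\le C_p\big\|\,\|\nabla f\|\,\big\|_{L^p},\qquad2\le p<\infty.\tag{5}$$

Let $\kappa_j$ be the $j$th cumulant tensor of $\Sigma$, viewed as a matrix on $(\mathbb C^N)^{\otimes j}$. For the entry $(t,t')$, put $d_a=(t_a-t'_a)/N$, and call $q=\sum_a(t_a-t'_a)$ its *lag*. Let $\hat S_j(z)=\langle S^je^{iz\omega}\rangle$, which decays faster than any power, as does its derivative. Apart from the term $\sigma^2I$ in $\kappa_1$, independence and Poisson summation give

$$[\kappa_j]_{t,t'}=c_j(d)N^{-j}\sum_kb_k^je^{iq\nu_k}=c_j(d)(N\tau)^{1-j}\sum_{l\in\mathbb Z}\hat S_j(q+lN\tau).\tag{6}$$

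Here, $c_j(d)$ is the joint cumulant of the variables $e^{i\varepsilon d_ag_1}$. Expanding their joint moments over graphs shows that

$$c_j(d)=\prod_ae^{-\varepsilon^2d_a^2/2}\sum_{G}\prod_{\{a,b\}\in G}\big(e^{-\varepsilon^2d_ad_b}-1\big),$$

where $G$ ranges over the connected graphs on $\{1,\dots,j\}$. In particular, $c_j$ is real and even. The leading terms are trees, so Cayley's formula yields, for $j\ge2$,

$$c_j(d)=(-\varepsilon^2)^{j-1}d_1\cdots d_j\,(d_1+\dots+d_j)^{j-2}+O(\varepsilon^{2j}).\tag{7}$$

Let $\kappa_j^0$ be the term $l=0$ in (6), including $\sigma^2I$ if $j=1$. It is proportional to $\tau^{1-j}$. Primes on cumulants denote $d/d\tau$. As $|q|<jN$,

$$(\kappa_1^0)'=0,\quad\text{and}\quad\kappa_j-\kappa_j^0,\ (\kappa_j-\kappa_j^0)'\ \text{ are negligible for }j\le n.\tag{8}$$

Apart from $\sigma^2I$, the tensors $\kappa_j$ and $\kappa_j^0$ are the entrywise products of $c_j$ with $\sum_kb_k^jV(\nu_k)^{\otimes j}$ and $N\tau^{1-j}\langle S^jV^{\otimes j}\rangle$, respectively. Hence, by (3) and (7), for each fixed $j$,

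$$\|\kappa_j\|+\|\kappa_j^0\|+\|(\kappa_j^0)'\|+N^{-1}\|\kappa_j'\|\le C\sqrt N\varepsilon^{2j-2}.\tag{9}$$

Since $d\nu_k/d\tau=-\nu_k/\tau$, the same representation gives, in norm,

$$\kappa_m'=-\frac{N\varepsilon^{2n}}\tau\Big(\mathcal A+O(\sqrt N\varepsilon^2+N^{-1/2})\Big),\qquad\mathcal A=\sum_k\nu_kb_k^m\,\partial^n\big[(\partial V)^{\otimes m}\big](\nu_k).\tag{10}$$

Let $\Pi$ be the orthogonal projection onto symmetric tensors. Directly from the definitions,

$$\big[\Pi(\partial V(\omega))^{\otimes j}\Pi\big]_{t,t'}=i^jN^{-j}P_j(t/N,t'/N)\,e^{iq\omega}.\tag{11}$$

Let $\chi_N(v)$ be the inner product of the matrices (11), for $j=m$, at $\omega$ and $\omega+v/N$. By Riemann summation, together with all derivatives,

$$\chi_N(v)\to\chi(v)=\int\varrho_m(s)e^{isv}ds.\tag{12}$$

By (3), $\chi_N$ and each of its derivatives are $O((1+|v|)^{-2})$ for $|v|\le\pi N$.

**Lemma 1.** *Uniformly in $\omega$, $\ \mathbb E\|(\Sigma-B(\omega)I)u_j(\omega)\|^2\le C(\varepsilon^2+1/N)$.*

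*Proof.* By independence, (3), and (5),

$$\mathbb E\|(\Sigma-\mathbb E\Sigma)u_j\|^2\le C\varepsilon^2\sum_k(1+N|\omega-\nu_k|)^{-2}\le C\varepsilon^2.$$

By (6), $\mathbb E\Sigma$ is within $O(1/N)$, in operator norm, of the Toeplitz matrix with symbol $B$. Shifting the entries of $u_j(\omega)$ by $q$ steps, with zero padding, gives $e^{-iq\omega}u_j(\omega)$ up to an error of norm $O(\sqrt{|q|/N})$. Summing against the rapidly decaying Fourier coefficients of $B$ completes the proof. ∎

### B. Proof of Proposition 2

Let $p_\Sigma$ be the $\mathcal{CN}(0,\Sigma)$ density, and let $D$ denote differentiation in $\Sigma$. For a $j$-fold tensor $\mathcal B$ of Hermitian matrices, put $H_\Sigma[\mathcal B]=D^jp_\Sigma[\mathcal B]/p_\Sigma$.

**Lemma 2.** *For $\Sigma\succeq\sigma^2I$,*

$$\|H_\Sigma[\mathcal B]\|_{L^2(p_\Sigma)}=j!\,\big\|\Pi(\Sigma^{-1/2})^{\otimes j}\mathcal B\,(\Sigma^{-1/2})^{\otimes j}\Pi\big\|\le j!\,\sigma^{-2j}\|\mathcal B\|.$$

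*Proof.* For small $a,b$, Gaussian integration gives

$$\int\frac{p_{\Sigma+aA}\,p_{\Sigma+b\tilde A}}{p_\Sigma}=\det(I-abM)^{-1}=\sum_j(ab)^j\operatorname{tr}(\Pi M^{\otimes j}),$$

where $M=\Sigma^{-1}A\Sigma^{-1}\tilde A$. Comparing coefficients and using bilinearity proves the identity on the span of the tensors $A^{\otimes j}$. Both sides are unchanged by symmetrizing $\mathcal B$ over its $j$ factors, so it holds in general. ∎

**Lemma 3.** *For each fixed $r\ge2$, there is a tensor $\Gamma_r$, depending on $g$ and $\tau$, such that every smooth function $F$ of positive definite matrices satisfies*

$$\frac d{d\tau}\mathbb EF(\Sigma)=\sum_{j=1}^{r-1}\frac1{j!}\mathbb E\,D^jF(\Sigma)[\kappa_j']+\mathbb E\,D^rF(\Sigma)[\Gamma_r].\tag{13}$$

*Moreover, $\mathbb E\|\Gamma_r\|^2\le CN^3\varepsilon^{4r-4}$ and $\mathbb E\|\Gamma_r-\kappa_r'/r!\|^2\le CN^3\varepsilon^{4r-2}$.*

*Proof.* For fixed $N$, $\Sigma$ stays in a compact set of positive definite matrices, which justifies the differentiations below. For a standard normal $\xi$, the Gaussian covariance identity states that

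$$\operatorname{Cov}(f(\xi),h(\xi))=\mathbb E[f'(\xi)\,\mathcal Lh(\xi)],\qquad\mathcal Lh(z)=\int_0^1\mathbb E\,h'\big(\lambda z+\sqrt{1-\lambda^2}\,\xi\big)d\lambda.$$

Define functions of $g_k$ by

$$\Gamma_{1,k}=\frac{dX_k}{d\tau},\qquad\Gamma_{j+1,k}=\frac{dX_k}{dg_k}\otimes\mathcal L\Gamma_{j,k},$$

and let $\Gamma_j$ be the symmetrization of $\sum_k\Gamma_{j,k}$. Applying the identity in the variable $g_k$ gives

$$\mathbb E\,D^jF[\Gamma_{j,k}]=\mathbb E\,D^jF[\mathbb E\Gamma_{j,k}]+\mathbb E\,D^{j+1}F[\Gamma_{j+1,k}].$$

Starting from the chain rule and iterating, we obtain (13) with $\mathbb E\Gamma_j$ in place of $\kappa_j'/j!$. Taking $F(\Sigma)=e^{z\operatorname{tr}A\Sigma}$, dividing by $\mathbb EF$, and comparing powers of $z$ shows that these two tensors are equal for every $j$.

Each step of the recursion differentiates twice in $g_k$, and each such derivative produces a factor $\varepsilon$. By induction, $\Gamma_{r,k}$ is therefore $N\varepsilon^{2r-2}$ times a sum of boundedly many averages, with bounded deterministic weights, of products

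$$\bigotimes_{a=1}^r(\partial^{j_a}V)(\nu_k+\varepsilon\xi_a/N).$$

Each $\xi_a$ is a unit-variance linear combination of $g_k$ and auxiliary Gaussians. The averaging is over these auxiliary variables and the parameters $\lambda$.

By (3), the expected absolute inner product of two such products, with indices $k$ and $l$, is $O((1+|k-l|)^{-2})$. Summing over $k,l$ proves the first bound.

Setting every $\xi_a$ to zero makes $\Gamma_r$ deterministic. By the fundamental theorem of calculus, the change has the same form as above, with an extra factor $\varepsilon\xi_a$. Its mean squared norm is thus $O(N^3\varepsilon^{4r-2})$. This bounds the variance of $\Gamma_r$, which is the second claim. ∎

Apply (13) with $r=m$ and $F(\Sigma)=\int fp_\Sigma$ for bounded $f$. It shows that the score of the marginal density is $\mathbb E[W\mid\mathbf y]$, where

$$W=\sum_{j=1}^n\frac1{j!}H_\Sigma[\kappa_j']+H_\Sigma[\Gamma_m].$$

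Hence $I(\tau)\le\mathbb EW^2$. The first assertion follows from (8), (9), and Lemmas 2 and 3.

Under the assumptions of the second assertion, these estimates and (10) give

$$\|W\|_{L^2}=\frac{N\varepsilon^{2n}}\tau\Big(\frac1{m!}\|H_\Sigma[\mathcal A]\|_{L^2}+o(\sqrt N)\Big).$$

In Lemma 2, the $k$th summand of the whitened $\mathcal A$ is a finite sum of tensor products of $2m$ vectors $\Sigma^{-1/2}u_j(\nu_k)$ or their conjugates. Replace $\Sigma^{-1/2}$ by $B(\nu_k)^{-1/2}$ in one factor at a time. By the spectral theorem,

$$\|(\Sigma^{-1/2}-B^{-1/2}I)u_j\|\le C\|(\Sigma-BI)u_j\|.$$

Apply (4) in any other factor, using $\Sigma\succeq\sigma^2I$. By Lemma 1, each replacement causes a mean squared error $O(N\varepsilon^2+1)=o(N)$.

After all replacements, the squared norm of the projected tensor is

$$\tau^{-2m}\sum_{k,l}\nu_k\nu_l\,\gamma(\nu_k)^m\gamma(\nu_l)^m\,(-1)^n\chi_N^{(2n)}\big(2\pi(k-l)/\tau\big).$$

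Divide by $N$. By (12), dominated convergence, and Poisson summation, the limit is

$$\tau^{1-2m}\,\Omega\sum_{l\in\mathbb Z}(-1)^n\chi^{(2n)}(2\pi l/\tau)=\tau^{2-2m}\,\Omega\sum_{l\in\mathbb Z}(l\tau)^{2n}\varrho_m(l\tau).$$

Only $l=\pm1$ contribute on the right, because $n\ge1$ and $2\tau>m$. The limit is therefore $2\Omega\varrho_m(\tau)=J(\tau)$. ∎

### C. Proof of Proposition 3

Write $Z_j[h]=\langle h\,(\partial Q)^j\rangle$ and $Y_a=u_a^H\mathbf y$, so that $\partial Q=2\operatorname{Re}(\bar Y_0Y_1)$.

**Lemma 4.** *For fixed $j$, $p$, and $\eta>0$, uniformly over real $h$ with $|h|\le1$,*

$$\operatorname{Var}Z_j[h]\le C/N,\qquad\|Z_j[h]-\mathbb EZ_j[h]\|_{L^p}\le CN^{-1/2+\eta}.$$

*If $\varepsilon\to0$ and $h_0=\omega w^m\sin(N\tau\omega-\phi)$, then $N\operatorname{Var}Z_m[h_0]\to\frac12(m!)^2\,\Omega\,\varrho_m(\tau)$.*

*Proof.* By (3) and Minkowski's inequality, the conditional covariances of the $Y_a$ satisfy

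$$\|u_a(\omega)^H\Sigma\,u_b(\omega+v/N)\|_{L^p}\le C_p\frac{\log(2+|v|)}{1+|v|},\qquad|v|\le\pi N.\tag{14}$$

In particular, all moments of $Y_a(\omega)$ are bounded.

*Variance.* The conditional mean of $(\partial Q)^j$ is a polynomial in the covariances (14) with $v=0$. By (3), the derivative of $\mathbb E[Z_j\mid g]$ in $g_k$ therefore has $L^2$ norm at most $C\varepsilon\langle(1+N|\omega-\nu_k|)^{-2}\rangle\le C\varepsilon/N$. By (5), $\operatorname{Var}\mathbb E[Z_j\mid g]\le C\varepsilon^2/N$.

By Wick's formula, the conditional covariance of $(\partial Q)^j$ at $\omega$ and $\omega+v/N$ is a polynomial in covariances of the form (14). Each monomial has at least two factors linking the two frequencies, since $(\partial Q)^j$ contains equally many conjugated and unconjugated variables. Its expectation is thus bounded by $C\log^2(2+|v|)/(1+|v|)^2$. Integration gives $\mathbb E\operatorname{Var}(Z_j\mid g)\le C/N$.

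*Limit.* Let $j=m$ and $\varepsilon\to0$. By Lemma 1 and (14), the expected conditional covariance tends to $B(\omega)^{2m}\Psi(v)$, where $\Psi$ is the corresponding limit for $\Sigma=I$.

For $\Sigma=I$, expand $(\partial Q)^m$ in orthogonal Wick polynomials of bidegrees $(a,a)$, $a\le m$. Changing $\omega$ only modulates $\mathbf y$, so the component of bidegree $(a,a)$ is a trigonometric polynomial in $\omega$ of degree at most $aN$. The top component has covariance $(m!)^2\chi_N$. Hence the integrable function $\Psi-(m!)^2\chi$ has its spectrum in $[-n,n]$, and

$$\int\Psi(v)\cos(\tau v)\,dv=2\pi(m!)^2\varrho_m(\tau).$$

In the double integral for the variance, the product of the two sines equals $\frac12\cos(\tau v)$ plus a term oscillating in $\omega$ at frequency $2N\tau$. Dominated convergence, the Riemann-Lebesgue lemma, and $wB=\gamma$ give the stated limit.

*Higher moments.* Write $\mathbf y=\sum_k\sqrt{b_k}\,z_k\,u(\nu_k+\varepsilon g_k/N)+\mathbf e$, with standard complex Gaussians $z_k$. By Bessel's inequality,

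$$\|\nabla_{\mathbf y}Z_j\|^2\le CN^{-1}\big\langle(|Y_0|+|Y_1|)^{4j-2}\big\rangle.$$

The perturbed frequencies split into $O(1+\max|g_k|)$ families that are $1/N$-separated. By (4), the Jacobian of $\mathbf y$ in $(z,g,\mathbf e)$ has operator norm at most $C(1+\max|z_k|)(1+\max|g_k|)$. Every $L^p$ norm of this quantity is $O(N^\eta)$, so (5) completes the proof. ∎

Next, consider the mean. Expanding $\mathbb E[e^{z\,\partial Q}\mid g]=\det(I-z\,\partial V\,\Sigma)^{-1}$ gives

$$\mathbb E(\partial Q)^j=j!\operatorname{tr}\big(\Pi(\partial V)^{\otimes j}\Pi\ \mathbb E\Sigma^{\otimes j}\big).$$

Write $\mathbb E\Sigma^{\otimes j}$ as a sum over partitions of products of cumulants. By (6) and (11), the partition with one block contributes

$$j!\,(-i)^j\tau^{1-j}\sum_{l}\sum_q\alpha_j(q)\,\hat S_j(q+lN\tau)\,e^{-iq\omega},\qquad\alpha_j(q)=N^{1-2j}\!\!\sum_{(t,t')\text{ of lag }q}\!\!P_jc_j.\tag{15}$$

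The numbers $\alpha_j(q)$ are real, and $\alpha_j(-q)=(-1)^j\alpha_j(q)$. Shifting $t_1$ by one changes each summand by $O(1/N)$ and leaves $O(N^{2j-2})$ boundary terms. Hence $|\alpha_j(q+1)-\alpha_j(q)|\le C/N$. Averaging $d_1\cdots d_j$ over permutations of $t'$ gives $P_j$, so (7) yields

$$\alpha_j(q)=(-\varepsilon^2)^{j-1}\Big[(q/N)^{j-2}\varrho_j(q/N)+O(\varepsilon^2)+o(1)\Big].\tag{16}$$

Now let $j=m$. In (15), the terms $|l|\ge2$ are negligible, and the terms $l=\pm1$ are complex conjugates. For $l=-1$, replace $\alpha_m(q)$ by $\alpha_m(\lfloor N\tau\rfloor)$, at a cost $O(1/N)$, and sum the Fourier series to $S^me^{-iN\tau\omega}$.

By (8), everything else is, up to a negligible error, a trigonometric polynomial $\mu$ built from the tensors $\kappa_a^0$. By (6), its $q$th coefficient is $O(N^m(1+|q|)^{-p})$ for every $p$. Thus

$$\mathbb E(\partial Q)^m=\mu(\omega)+2\Lambda S^m\cos(N\tau\omega-\phi)+O(1/N),$$

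where $\Lambda$ is a real number satisfying

$$\Lambda=m!\,\varepsilon^{2n}\big[\varrho_m(\tau)/\tau+O(\varepsilon^2)+o(1)\big].$$

Choose $\varepsilon_0$ so that $\Lambda\ge c\varepsilon^{2n}$ for large $N$.

Put $\ell(v)=L(\tau+v/N)$ and $G(v)=\langle\gamma^{2m}\cos v\omega\rangle$. As $w$ is smooth and $s\ge1$, the contribution of $\mu$ to $L(s)$ and its derivatives is negligible. Using $wS=\gamma^2$, we obtain, uniformly over the search range,

$$\mathbb E\ell^{(a)}(v)=\Lambda G^{(a)}(v)+O(1/N),\qquad a=0,1,2.$$

The range of $v$ has length $N$, and on it $\sup|f|^p\le C\int(|f|^p+|f'|^p)$. Apply this to $f=\ell^{(a)}-\mathbb E\ell^{(a)}$, and use Lemma 4 with large $p$. Since $\Lambda\ge cN^{-2n\beta}$ and $2n\beta<1/2$, there is an $\eta>0$ such that, outside an event of negligible probability,

$$\sup_v|\ell^{(a)}(v)-\Lambda G^{(a)}(v)|\le\Lambda N^{-\eta},\qquad a=0,1,2.$$

The function $G$ has its unique global maximum at zero, vanishes at infinity, and has $G''(0)=-\Omega$. Outside the exceptional event, $\hat v=N(\hat\tau-\tau)$ is therefore an interior maximizer tending to zero, and

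$$\hat v=(1+o(1))\,\frac{\ell'(0)}{\Lambda\Omega}.$$

The exceptional event contributes negligibly to the second moments of $\hat v$ and $\ell'(0)$, by boundedness of $\hat\tau$ and Lemma 4. Finally, $\ell'(0)=-Z_m[h_0]$ has mean $O(1/N)$, so

$$\mathbb E\,(\hat\omega_0/\omega_0-1)^2=(1+o(1))\,\frac{\operatorname{Var}Z_m[h_0]+O(N^{-2})}{N^2\tau^2\Lambda^2\Omega^2}.$$

Both assertions now follow from Lemma 4 and the value of $\Lambda$. ∎

### D. Proof of Proposition 4

Let $|f|\le1$ and $F(\Sigma)=\int fp_\Sigma$. We remove the oscillating cumulants before differentiating in $\tau$. For a large fixed $r$, define

$$\mathcal K_0=\sum_{j=1}^{r-1}\frac1{j!}D^j[\kappa_j^0],\qquad\mathcal K=\sum_{j=1}^{r-1}\frac1{j!}D^j[\kappa_j-\kappa_j^0].$$

These differential operators have coefficients that are constant in $\Sigma$, so they commute with each other and with their $\tau$-derivatives.

Measure such an operator by the sum of the norms of its coefficient tensors. This norm is submultiplicative. By Lemma 2, an operator of bounded order maps $F$ to a function bounded by a constant times its norm. With $\eta=2n\beta-1/2>0$, (8) and (9) give

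$$\|\mathcal K\|\le CN^{-\eta},\qquad\|\mathcal K'\|\le CN^{3/2},\qquad\|\mathcal K_0'\|\le C\sqrt N\varepsilon^2.$$

Let $F_\tau=\sum_{a=0}^r(-\mathcal K)^aF/a!$, so that $|F_\tau-F|\le CN^{-\eta}$. Apply (13) to $F_\tau$ and add the derivative of its coefficients. The terms containing $\mathcal K'$ telescope, leaving

$$\frac d{d\tau}\mathbb EF_\tau(\Sigma)=\mathbb E\,\mathcal K_0'F_\tau+\frac1{r!}\mathbb E\,\mathcal K'(-\mathcal K)^rF+\mathbb E\,D^rF_\tau[\Gamma_r].$$

The three terms are $O(\sqrt N\varepsilon^2)$, $O(N^{3/2-\eta r})$, and $O(N^{3/2}\varepsilon^{2r-2})$, respectively. For large $r$, the last two tend to zero. Integrating from $\tau_1$ to $\tau_2$ and taking the supremum over $f$ proves the total variation bound.

For the bound on $R_N$, a constant estimator suffices if $N\varepsilon^4\le1$. Otherwise, the assumption on $\varepsilon$ forces $n\ge2$. Then (8), (15), and (16) with $j=2$ show that, up to a negligible error,

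$$\mathbb EZ_2[1]=A_0+A_1/\tau,\qquad A_1=(2+o(1))\,\varepsilon^2\varrho_2(0)\langle S^2\rangle,$$

where $A_0$ and $A_1$ are known and do not depend on $\tau$. Here $\varrho_2(0)>0$, since $P_2\ne0$ at $x=(\frac14,-\frac14)$, $x'=0$. By Lemma 4, $(Z_2[1]-A_0)/A_1$ estimates $1/\tau$ with mean squared error $O(N^{-1}\varepsilon^{-4})$. ∎
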